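# Robust Optimization under Multi-band Uncertainty: The Weakest Band Determines the Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-band model of Büsing and D'Andreagiovanni replaces the single budget of Bertsimas and Sim with one budget for each deviation band. We ask how large these budgets must be for every robust solution to violate a constraint with probability at most $\varepsilon$. For independent coefficients and every $\varepsilon\le 0.01$, we determine the answer to within one deviation. Each cumulative budget must reach the binomial quantile that its band would require on its own, and one more unit is always enough, whatever the number of bands and coefficients. This unit cannot be removed in general. The result follows from an exact inequality for the nested counts of a histogram.

## 1 Introduction

Robust Optimization protects a solution against all the deviations contained in an uncertainty set. Real data may fall outside the set, so its parameters should be chosen according to the risk that one is willing to accept. Bertsimas and Sim [7] gave such a rule for their single-band model: for independent symmetric deviations, the probability of violating a constraint is bounded by a binomial tail determined by the budget.

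Observed deviations are often far from symmetric. Building on the histogram models of Bienstock [8], Büsing and D'Andreagiovanni [10] therefore split the range of each coefficient into several bands and limit the number of coefficients in each band. They show that the robust counterpart is compact and depends on these limits only through a *profile*. They also bound the probability that a given solution is violated. However, that bound uses ranges and sample means, and the profile does not appear in it. This leaves a natural question:

*Which profiles guarantee a prescribed risk, and how much must the budgets grow when more bands are added?*

With $K$ budgets there are $K$ ways to leave the uncertainty set, so one may expect to pay for every additional band. We show that this does not happen: the set is as safe as its weakest band, up to one deviation.

**Outline of the contributions.** We consider a constraint with $n$ independent coefficients, each falling in band $k$ or above with probability at most $q_k$. The profile allows $\Gamma_k$ coefficients to do so, and $N_k$ denotes a $\mathrm{Bin}(n,q_k)$ variable. In this setting, we:

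1. express the worst-case violation probability $P^V(\Gamma)$ through the cumulative counts of a histogram (Section 1.1);
2. bound the tails of combinations of these counts by a smooth function that is exact for a single band (Section 2);
3. prove that, at levels up to $0.01$, a single band maximizes this function (Section 3);
4. deduce that
$$\max_k P[N_k>\Gamma_k]\ \le\ P^V(\Gamma)\ \le\ \max_{k:\,\Gamma_k<n}P[N_k\ge \Gamma_k]$$
whenever the right-hand side is at most $0.01$, and derive the rule for choosing the profile (Section 4).

For levels between $0.01$ and $1/e$ we obtain the upper bound only up to an explicit factor, which is below $1.47$ at level $0.05$. Above level $1/2$ the bound is false.

**Related literature and comparison with this work.** General probability guarantees in Robust Optimization are usually obtained from exponential moments or other convex surrogates of the violation event [5,6,11,16]. The closest technique that we know is the comparison with binomial tails of Bentkus [4], which in our setting would lose a factor $e$. A union bound loses a factor $K$. For fixed $q_k$ and $\varepsilon$, any factor larger than one costs order $\sqrt n$ deviations in each budget, whereas our bound costs at most one. To our knowledge, no guarantee of this precision was known for multi-band sets.

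Our central inequality is a subadditivity property of quantiles. Such a property is classical for Gaussian and elliptical vectors [12], and we prove it for nested binomial counts at every sample size. The proof borrows several ideas. Differentiating a tail along an exponential family and counting sign changes are techniques of [1,14,17]. An additional observation placed at zero appears in Gaffke's test [13]. The convexity in Lemma 3 is Busemann's theorem in Ball's form [9,2], and our quantitative version uses a variational computation in the manner of Ball, Barthe and Naor [3]. We prove the versions that we need.

### 1.1 Model and Notation

We consider one constraint $\sum_{j=1}^n(\bar a_j+\delta_j)x_j\le b$, where $x\ge0$ and $\delta_j$ is the deviation of coefficient $j$. We number the bands $0,\dots,K$ from the lowest to the highest. Their upper endpoints $d_j^0\le\dots\le d_j^K$ may have any sign.

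By Lemma 1 of [10], a multi-band set acts only through its profile, a vector of nonnegative integers $\theta_0,\dots,\theta_K$ with sum $n$. The robust constraint is $\bar a'x+DEV(x,\Gamma)\le b$, where
$$DEV(x,\Gamma)=\max\Big\{\sum_j d_j^{\sigma_j}x_j:\ |\{j:\sigma_j=k\}|=\theta_k,\ \ k=0,\dots,K\Big\}.$$
Here we describe the profile by its *budgets* $\Gamma_k=\theta_k+\dots+\theta_K$, for $k=1,\dots,K$. Raising a band never decreases the objective, so the maximum is unchanged if we only require $|\{j:\sigma_j\ge k\}|\le\Gamma_k$ for all $k$.

Fix numbers $1>q_1\ge\dots\ge q_K>0$. We assume that the deviations are independent and satisfy
$$\delta_j\le d_j^K,\qquad P[\delta_j>d_j^{k-1}]\le q_k\qquad\text{for all } j \text{ and } k=1,\dots,K.\tag{1}$$
This holds when the endpoints are quantiles of common levels. The distributions may differ from one coefficient to another and may have any shape. We define
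$$P^V(\Gamma)=\sup P\Big[\sum_j\delta_jx_j>DEV(x,\Gamma)\Big],$$
where the supremum is over all $x\ge0$ and all endpoints and distributions satisfying (1). This is the best guarantee for robust solutions that can be given in terms of $n$, $q$ and $\Gamma$.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and put $N_k=|\{j:U_j\le q_k\}|$ and $N=(N_1,\dots,N_K)$. The dual variables of the compact counterpart reduce our question to these counts.

**Lemma 1.** $P^V(\Gamma)=\sup_{\lambda\ge0}P[\lambda'N>\lambda'\Gamma]$.

*Proof.* The problem defining $DEV$ is a transportation problem. By integrality and duality, as in [10], there are $w,z$ such that
$$w_k+z_j\ge d_j^kx_j\quad\text{for all }j,k,\qquad \sum_k\theta_kw_k+\sum_jz_j=DEV(x,\Gamma).$$
Lowering $w_k$ to $\max_j(d_j^kx_j-z_j)$ preserves feasibility and optimality. We may thus assume that $\lambda_k:=w_k-w_{k-1}\ge0$.

Let $\sigma_j=\min\{k:\delta_j\le d_j^k\}$. Since $\delta_jx_j\le w_{\sigma_j}+z_j$, a violation implies $\sum_jw_{\sigma_j}>\sum_k\theta_kw_k$, that is,
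$$\sum_k\lambda_k\,|\{j:\sigma_j\ge k\}|>\lambda'\Gamma .$$
The $\sigma_j$ are independent, and by (1) each is stochastically dominated by $|\{k:U_j\le q_k\}|$. This proves "$\le$".

Conversely, given $\lambda\ge 0$, take $x_j=1$, $d_j^k=\lambda_1+\dots+\lambda_k$ and $\delta_j=\sum_k\lambda_k\mathbf 1\{U_j\le q_k\}$. Then (1) holds, the total deviation is $\lambda'N$, and $DEV(x,\Gamma)=\lambda'\Gamma$. ∎

## 2 A Smooth Bound on the Probability of Violation

In this section we assume that all the bands carry the same risk:
$$n-1\ge\Gamma_1>\dots>\Gamma_K\ge1,\qquad P[N_k\ge\Gamma_k]=\varepsilon<1/e\quad\text{for all }k.\tag{2}$$
In particular, $q_1>\dots>q_K$. We write $m=n+1$ and $\ell=\ln(1/\varepsilon)>1$.

Let $Y_k=\mathbf 1\{U_1\le q_k\}$. For a nonzero vector $\lambda\ge0$, define
$$X=\lambda'Y,\qquad y=\lambda'\Gamma,\qquad M(u)=E[e^{uX}],\qquad \phi(u)=uy-m\ln M(u).$$
A subscript $u$ refers to the tilted law with density $e^{uX}/M(u)$. Thus $\phi'=y-mE_u[X]$ and $\phi''=-m\,\mathrm{Var}_u(X)$.

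We have $\min X=0<y<n\max X$, so $e^{\phi}$ decays exponentially at both ends, locally uniformly in $\lambda$. The functions
$$I_-(\lambda)=\int_{-\infty}^0e^{\phi(u)}du,\qquad I_+(\lambda)=\int_0^\infty e^{\phi(u)}du,\qquad \Pi(\lambda)=\frac{I_-}{I_-+I_+}$$
are therefore smooth, and we may differentiate under the integral sign. Note that $1/I_\pm$ is homogeneous of degree one and $\Pi$ of degree zero. We denote by $\langle\cdot\rangle_\pm$ the average over the corresponding half-line with density $e^\phi/I_\pm$.

**Lemma 2.** $P[\lambda'N\ge\lambda'\Gamma]\le\Pi(\lambda)$, *and* $\Pi(e_k)=\varepsilon$ *for every unit vector* $e_k$.

*Proof.* Let $X_0,\dots,X_n$ be independent copies of $X$. Then $S=X_1+\dots+X_n$ has the law of $\lambda'N$. Tilt every copy and put $H(u)=P_u[S\ge y]$. We have $H(-\infty)=0$, $H(+\infty)=1$ and
$$H'(u)=\mathrm{Cov}_u(S,\mathbf 1\{S\ge y\})=nE_u[(X_1-X_0)\mathbf 1\{S\ge y\}].$$
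The outcomes in which also $S-X_1+X_0\ge y$ contribute zero, as we see by exchanging $X_0$ and $X_1$. With $C=\{S-X_1+X_0<y\le S\}$, we obtain
$$H'(u)=e^{\phi(u)}R(u),\qquad R(u)=nE\big[(X_1-X_0)\mathbf 1_C\,e^{u(S+X_0-y)}\big].$$
On $C$ we have $X_1>X_0$ and $S+X_0\ge y$, so $R$ is nondecreasing. Hence $H(0)\le R(0)I_-$ and $1-H(0)\ge R(0)I_+$, which gives $H(0)\le\Pi$.

If $\lambda=e_k$, then $X_0=0$ and $S=y$ on $C$. So $R$ is constant and equality holds. ∎

To locate the maximum of $\Pi$, we need to bound the second derivatives of $I_\pm$ from both sides.

**Lemma 3.** *Let $I$ be either $I_-$ or $I_+$, with corresponding average $\langle\cdot\rangle$. Let $\nu\in\mathbb R^K$ satisfy $\partial_\nu I(\lambda)=0$, and put $D=\nu'Y$ and $Q=-\partial_\nu^2I/I$. Then*
$$\Big\langle\min_{c\in\mathbb R}\big\{mu^2\mathrm{Var}_u(D-cX)+c^2\big\}\Big\rangle\ \le\ Q\ \le\ \min_{c\in\mathbb R}\big\langle mu^2\mathrm{Var}_u(D-cX)+c^2\big\rangle .$$
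*Moreover, $1/I$ is convex on $\mathbb R^K_+\setminus\{0\}$.*

*Proof.* Let $h(u)=u(\nu'\Gamma-mE_u[D])$. Differentiating $I$ gives
$$\langle h\rangle=0,\qquad Q=\langle mu^2\mathrm{Var}_u(D)-h^2\rangle .$$
For a smooth function $c(u)$, put $\xi=uc$ and $L\xi=\xi'+\phi'\xi$. All the functions used below grow at most polynomially, together with their derivatives. Since $\xi(0)=0$, integration by parts gives
$$\langle f\,L\xi\rangle=-\langle f'\xi\rangle,\qquad\langle(L\xi)^2\rangle=\langle\xi'^2-\phi''\xi^2\rangle .$$
Using $uh'=h-mu^2\mathrm{Cov}_u(D,X)$ and expanding the square, we get
$$Q+\langle(h-L\xi)^2\rangle=\big\langle mu^2\mathrm{Var}_u(D-cX)+(c+uc')^2+2ch\big\rangle .\tag{3}$$
For constant $c$ we have $\langle ch\rangle=0$, and the upper bound follows.

For the lower bound, take $\xi(u)=e^{-\phi(u)}\int_0^uhe^\phi$, so that $L\xi=h$ and $c=\xi/u$ is smooth. Since $\langle h\rangle=0$, the integral equals minus the integral over the remaining tail. As $h=O(|u|)$ and $\phi'$ has a finite nonzero limit, both $\xi$ and $\xi'$ are $O(|u|)$. Now $\langle ch\rangle=-\langle ucc'\rangle$, and (3) becomes
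$$Q=\big\langle mu^2\mathrm{Var}_u(D-cX)+c^2+(uc')^2\big\rangle .$$
This proves the lower bound.

Finally, by homogeneity, $\lambda$ lies in the kernel of the Hessian of $1/I$, and $\partial_\lambda I\ne0$. Every direction is thus a multiple of $\lambda$ plus some $\nu$ with $\partial_\nu I=0$. For such $\nu$ we have $\partial_\nu^2(1/I)=Q/I\ge0$. ∎

Convexity lets us transfer estimates from single bands to their combinations. Put $\alpha_k=\Gamma_k-mq_k$, so that $\phi'(0)=\lambda'\alpha$.

**Lemma 4.** *Every $\alpha_k$ is positive. If $\lambda\ge0$ and $\lambda'\alpha=1$, then*
$$\phi(u)\le u,\qquad m\mathrm{Var}(X)\le\frac{\ell}{(\ell-1)^2},\qquad I_-+I_+\ge\frac{\ell-1}{\varepsilon\ell},\qquad\Pi\le\frac{\varepsilon\ell}{\ell-1+\varepsilon}.$$

*Proof.* Consider first $\lambda=e_k$ and write $q=q_k$. If $u$ has density proportional to $e^\phi$ on $\mathbb R$, a change of variable shows that $Z=E_u[X]=qe^u/(1-q+qe^u)$ has the law $\mathrm{Beta}(\Gamma_k,m-\Gamma_k)$. Let $B$ be its distribution function. Then $B(q)=\Pi(e_k)=\varepsilon$. With $\rho=B'(q)/B(q)$, we have
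$$\alpha_k=m(E[Z]-q),\qquad \frac1{I_-(e_k)}=q(1-q)\rho,\qquad \frac1{I_-(e_k)}=\langle\phi'\rangle_-=\Gamma_k-mE[Z\mid Z\le q].$$
The Beta density is log-concave, hence so is $B$. The tangent to $\ln B$ at $q$ gives $Z\ge q+(\ell+\ln B(Z))/\rho$. Since $B(Z)$ is uniform, taking the mean and the conditional mean yields
$$\alpha_k\ge(\ell-1)\frac m\rho>0,\qquad \frac1{I_-(e_k)}\le\alpha_k+\frac m\rho\le\frac{\ell}{\ell-1}\,\alpha_k .$$
It follows that $mq(1-q)=(m/\rho)/I_-(e_k)\le\ell\alpha_k^2/(\ell-1)^2$.

Now let $\lambda'\alpha=1$. The bound $\phi(u)\le u$ follows from concavity, and the variance bound from the triangle inequality for standard deviations. The functions $1/I_\pm$ are convex and homogeneous, and $I_+(e_k)=\frac{1-\varepsilon}{\varepsilon}I_-(e_k)$. Therefore
$$I_-(\lambda)\ge\frac{\ell-1}{\ell},\qquad I_+(\lambda)\ge\frac{1-\varepsilon}{\varepsilon}\cdot\frac{\ell-1}{\ell}.$$
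Together with $I_-\le\int_{-\infty}^0e^udu=1$, these inequalities give the last two bounds. ∎

## 3 A Single Band Is the Worst Case

We can now prove our central inequality.

**Theorem 1.** *Let $1\le\Gamma_k\le n-1$ for all $k$, and put $\varepsilon=\max_kP[N_k\ge\Gamma_k]$. If $\varepsilon\le0.01$, then*
$$\max_{\lambda\ge0,\ \lambda\ne0}P[\lambda'N\ge\lambda'\Gamma]=\varepsilon .$$
*For every $\varepsilon<1/e$, the maximum is at most $\varepsilon\ell/(\ell-1+\varepsilon)$, where $\ell=\ln(1/\varepsilon)$.*

*Proof.* A unit vector attains the value $\varepsilon$. For the upper bounds, we raise each $q_k$ until $P[N_k\ge\Gamma_k]=\varepsilon$, which can only increase $\lambda'N$. Bands with equal budgets then have equal counts, and we merge them. So we may assume (2), and the second statement follows from Lemmas 2 and 4.

Let $\varepsilon\le0.01$. By Lemma 2, it suffices to show that $\Pi\le\varepsilon$. Suppose by contradiction that a maximizer $\lambda$ of $\Pi$ on the simplex $\{\lambda\ge0:\lambda'\alpha=1\}$ has $\Pi(\lambda)>\varepsilon$. By Lemma 2, it is not a vertex. After deleting the bands with $\lambda_k=0$, we have $K\ge2$, and $\lambda$ maximizes $\ln I_--\ln I_+$ on the open orthant.

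Choose $\nu\ne0$ with $\partial_\nu I_+=0$. The first-order condition gives $\partial_\nu I_-=0$, so Lemma 3 applies to both integrals, with values $Q_-$ and $Q_+$. The second-order condition gives
$$Q_+\le Q_-.\tag{4}$$

Since $X\ge0$, for every function $W$ of $Y$ the quantity
$$M(u)\,\mathrm{Var}_u(W)=\min_{w\in\mathbb R}E[(W-w)^2e^{uX}]$$
is nondecreasing in $u$. We use this to compare the variances in Lemma 3 with those at $u=0$. With $r(u)=u^2/M(u)$ and $G(t)=\min_c\{t\,m\mathrm{Var}(D-cX)+c^2\}$, we get
$$Q_+\ge\langle G(r)\rangle_+,\qquad Q_-\le G(\langle r\rangle_-).$$
Write $m\mathrm{Var}(D-cX)=A+s(c-c_0)^2$, where $A\ge0$ and $s=m\mathrm{Var}(X)$. Then
$$G(t)=At+sc_0^2\,\frac{t}{1+st}.$$
The $q_k$ are distinct, so $D$ is not constant and $A+sc_0^2>0$. Moreover, $s\le0.355$ by Lemma 4, as $\ell\ge\ln100$. Put
$$\Psi(t)=\frac{t}{1+0.355\,t}.$$
For $0\le s'\le0.355$ we have $t/(1+s't)=\Psi/(1-(0.355-s')\Psi)$. Thus $G$ is a convex and strictly increasing function of $\Psi$. By Jensen's inequality, we contradict (4) as soon as we show that
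$$\langle\Psi(r)\rangle_+>\Psi(\langle r\rangle_-).\tag{5}$$

We estimate the two sides separately. Let $p=P[X=0]=1-q_1$. Let $\Omega(t)=(1+t)e^{-t}$ be the tail of the density $te^{-t}$, and define $\tau>0$ by $\Omega(\tau)=\varepsilon$. For $\varepsilon=0.01$ we have $6.6<\tau<6.64$, and $\tau$ increases as $\varepsilon$ decreases.

*Claim 1.* $\langle r\rangle_-\le2.22$.

Since $\Gamma_1\le n-1$ and $q_1\ge e^{-p/q_1}$, we have
$$\varepsilon\ge P[N_1\ge n-1]=q_1^n(1+np/q_1)\ge\Omega(np/q_1).$$
Hence $np/q_1\ge\tau>6.6$.

For $u\le0$, put $v=-u$ and $\eta=1/M(u)-1\ge0$. Put also $\kappa=6.6\,E[X]$. The conditional mean $E_u[X\mid X>0]$ is nondecreasing in $u$, and $P_u[X>0]=q_1-p\eta$. Therefore $E_u[X]\le E[X](1-p\eta/q_1)$. This inequality and Jensen's inequality give, respectively,
$$\phi'\ge1+\kappa\eta,\qquad\eta\le e^{\kappa v/6.6}-1 .$$
Integration by parts shows that $\langle(v^2+2v)\phi'\rangle_-=\langle2v+2\rangle_-$. As $r=v^2(1+\eta)$, we obtain
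$$\langle r\rangle_-\le2+\big\langle v\eta\,(v-\kappa(v+2))\big\rangle_- .$$
If $\kappa\ge1$, the claim follows. Otherwise, $\eta\le\kappa(e^{v/6.6}-1)$ by convexity, and
$$\kappa\,(v-\kappa(v+2))\le\frac{v^2}{4(v+2)}\le\frac{v(v+8)}{72},$$
where the last step follows from $(v-4)^2\ge0$. The function being averaged is thus at most $v^2(v+8)(e^{v/6.6}-1)/72$, which increases with $v$. Since $\phi'\ge1$, the variable $v$ is stochastically dominated by a standard exponential variable. With $\omega=6.6/5.6$, we conclude that
$$\langle r\rangle_-\le2+\frac{6(\omega^4-1)+16(\omega^3-1)}{72}<2.22 .$$
This proves Claim 1.

*Claim 2.* $\langle\Psi(r)\rangle_+>1.25$.

We use twice the following observation. Let two distribution functions $F_1,F_2$ have densities with a log-concave ratio $F_1'/F_2'$. Then $F_1-F_2$ is successively nonincreasing, nondecreasing and nonincreasing, and it vanishes at both ends. So, if it is positive at one point, it is nonnegative to the right of that point.

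Let $F$ be the distribution function with density $e^\phi/(I_-+I_+)$ on $\mathbb R$. Let $B$ be that of $\mathrm{Beta}(\Gamma_1,m-\Gamma_1)$, and put $\tilde F(u)=B(1-p/M(u))$. Direct differentiation shows that $F'/\tilde F'$ is proportional to
$$\frac{e^{uy}}{(M(u)-p)^{\Gamma_1-1}M'(u)} .$$
This ratio is log-concave, because $M-p$ and $M'$ are positive combinations of exponentials. Since $F(0)=\Pi>\varepsilon=\tilde F(0)$, we have $F(u)\ge\tilde F(u)$ for $u\ge0$.

Next, for $\tau'>\tau$, we compare $B(z)$ with the distribution function $\Omega(\tau'(1-z)/p)$ on $z\le1$. The ratio of their densities vanishes for $z<0$, and on $(0,1)$ it is proportional to
$$z^{\Gamma_1-1}(1-z)^{m-\Gamma_1-2}e^{-\tau'z/p}.$$
It is log-concave because $m-\Gamma_1\ge2$. At $z=q_1$ we have $B(q_1)=\varepsilon>\Omega(\tau')$. Applying the observation and letting $\tau'\downarrow\tau$, we get
$$F(u)\ge\tilde F(u)\ge\Omega(\tau/M(u))\qquad\text{for }u\ge0.\tag{6}$$

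Now draw $u$ from $F$ and define $T$ by $\Omega(T)=F(u)$, so that $T$ has density $te^{-t}$. By (6), $1/M(u)\ge T/\tau$ whenever $u\ge0$. By Lemma 4, $e^u\ge(I_-+I_+)F(u)\ge\frac{\ell-1}{\varepsilon\ell}\,\Omega(T)$. Hence
$$r(u)\,\mathbf 1\{u>0\}\ \ge\ \frac T\tau\Big(\ell-\ln\frac{\ell}{\ell-1}+\ln\Omega(T)\Big)_+^2 .$$
For fixed $T$, the right-hand side is nondecreasing in $\ell$. Indeed, the bracket divided by $\ell$ is nondecreasing, and so is $\ell/\tau=1-\ln(1+\tau)/\tau$. We may therefore insert $\ell=\ln100$, for which $\ell-\ln\frac\ell{\ell-1}>4.36$ and $\tau<6.64$. This gives
$$\langle\Psi(r)\rangle_+\ge\int_0^\infty\Psi(r)\,dF\ge\int_0^5g(t)\,dt,\qquad g(t)=te^{-t}\,\Psi\Big(\frac{t\,(4.36+\ln(1+t)-t)^2}{6.64}\Big).$$
On $(0,5]$ the argument of $\Psi$ is positive and log-concave. As $1/\Psi(t)=0.355+1/t$ and sums of log-convex functions are log-convex, $g$ is log-concave too. Consequently,
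$$\int_{t_1}^{t_2}g(t)\,dt\ge(t_2-t_1)\sqrt{g(t_1)g(t_2)} .$$
We apply this to consecutive nodes of the following table, whose values are rounded down.

| $t$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 | 4.5 | 5 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $g(t)$ | .023 | .110 | .279 | .409 | .484 | .502 | .427 | .326 | .230 | .152 | .093 | .052 | .024 |

The twelve terms add up to more than $1.253$, which proves Claim 2.

Since $\Psi(2.22)<1.242$, the two claims imply (5). This contradicts (4) and completes the proof. ∎

## 4 Choosing a Profile for a Prescribed Risk

We return to an arbitrary profile and define
$$\beta^-=\max_kP[N_k>\Gamma_k],\qquad\beta^+=\max_{k:\,\Gamma_k<n}P[N_k\ge\Gamma_k],$$
with $\beta^+=0$ if all the budgets equal $n$.

**Theorem 2.** *Every profile satisfies $P^V(\Gamma)\ge\beta^-$. If $\beta^+\le0.01$, then*
$$\beta^-\le P^V(\Gamma)\le\beta^+ .$$
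*If $0<\beta^+<1/e$, then $P^V(\Gamma)\le\beta^+\ell/(\ell-1+\beta^+)$, where $\ell=\ln(1/\beta^+)$.*

*Proof.* The lower bound is Lemma 1 with $\lambda=e_k$. For the upper bounds, note that $\beta^+<1$ forces $\Gamma_k\ge1$ for all $k$. A band with $\Gamma_k=n$ contributes a nonpositive term to $\lambda'(N-\Gamma)$, so we may delete it. If the remaining weights are all zero, the event in Lemma 1 is empty. Otherwise, Theorem 1 applies. ∎

Given a risk level $\varepsilon$, let $\gamma_k$ be the least integer with $P[N_k>\gamma_k]\le\varepsilon$, and put
$$\Gamma_k^*=\min\{n,\ \gamma_k+1\}.$$
These budgets are nonincreasing in $k$, so they define a profile. Each of them is computed without reference to the other bands.

**Corollary 1.** *Let $0<\varepsilon\le0.01$. Then $P^V(\Gamma^*)\le\varepsilon$. Conversely, every profile with $P^V(\Gamma)\le\varepsilon$ satisfies $\Gamma_k\ge\gamma_k\ge\Gamma^*_k-1$ for all $k$, and*
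$$DEV(x,\Gamma^*)\le DEV(x,\Gamma)+\max_j\,(d_j^K-d_j^0)\,x_j\qquad\text{for all }x\ge0 .$$

*Proof.* The statements on the risk and on the budgets follow from Theorem 2. Take an assignment attaining $DEV(x,\Gamma^*)$ and move one coefficient from its highest occupied band to band $0$. Every nonzero cumulative count drops by one, so the new assignment respects $\Gamma$. Its value drops by at most $\max_j(d_j^K-d_j^0)x_j$. ∎

Thus no other safe profile can save more than the range of a single term of the constraint. The next proposition shows that the additional unit is needed, that the guarantee does not come from the scenario lying in the set, and that some restriction on $\varepsilon$ is unavoidable.

**Proposition 1.** *Let $0<\varepsilon<1$.*

1. *There are $n$, $K$ and $q$ such that $P^V(\gamma)>\varepsilon$.*
2. *The probability that $N_k\le\Gamma_k^*$ for all $k$ can be arbitrarily close to $0$.*
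3. *If $\varepsilon>1/2$, then $P^V(\Gamma^*)$ can be arbitrarily close to $1$.*

*Proof.* 1) Take $n=3$ and $K=2$, with $q_1^3=3q_2^2-2q_2^3=\varepsilon$. Then $q_1>q_2$ and $\gamma=(2,1)$. For $\lambda=(3,1)$, the event $\lambda'N>7=\lambda'\gamma$ contains the disjoint events $\{N_1=3\}$ and $\{N_1=N_2=2\}$. By Lemma 1, $P^V(\gamma)\ge\varepsilon+3q_2^2(1-q_1)$.

2) Fix $K$ and $0<\zeta<1$, and choose $q_k/(1-q_k)=\zeta^{2k}$. As $n\to\infty$, the standardized counts converge to standard normal variables $Z_k$ with correlations $\zeta^{|k-k'|}$. The standardized budgets converge to $z=\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the normal distribution function. If we then let $\zeta\to0$, the probability in question tends to $(1-\varepsilon)^K$, and $K$ is arbitrary.

3) In the same construction, take $\lambda_k=(q_k(1-q_k))^{-1/2}$. In the same two limits, $P[\lambda'N>\lambda'\Gamma^*]$ tends to $1-\Phi(z\sqrt K)$. Since $z<0$, this tends to $1$ as $K$ grows. ∎

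*Remark 1.* The rule can be used with historical data. Suppose that each deviation has a known upper bound $d_j^K$ and $W$ independent samples. Let $d_j^{k-1}$ be its $i_k$-th smallest sample, where $i_1\le\dots\le i_K$. By Massart's inequality [15], an empirical distribution function exceeds the true one somewhere by more than $t$ with probability at most $e^{-2Wt^2}$, provided that this value is at most $1/2$. Hence, for $0<\chi\le1/2$, assumption (1) holds with confidence $1-\chi$ for
$$q_k=1-\frac{i_k}{W}+\sqrt{\frac{\ln(n/\chi)}{2W}},$$
where we choose the ranks so that $q_1<1$. On that event, Corollary 1 covers all robust solutions at once, including an optimal solution computed from the same data. The sampling correction is also independent of $K$.

## 5 Conclusions and Future Work

For risk levels up to $1\%$, a multi-band set can be calibrated one band at a time: the binomial quantile is necessary for each budget, and one more deviation is sufficient. A histogram can therefore be refined at will without raising the budgets already chosen.

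The threshold $0.01$ comes from our estimates in Section 3, and we do not expect it to be optimal. We conjecture that the equality in Theorem 1 holds for all $\varepsilon\le1/2$, which by Proposition 1 would be the largest possible range. It also remains open whether the same rule is valid when the probabilities in (1) are bounded only on average over the coefficients.
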